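# A sharp dimension threshold for pseudo maximum likelihood on kernel exponential manifolds

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

This paper aims to determine how large a finite dimensional submanifold of a reproducing kernel exponential manifold may be before maximum likelihood breaks down on it. Fukumizu [7] introduced this estimator, the pseudo-MLE, and proved its consistency in Kullback-Leibler divergence (Theorem 6 there). He assumed that the least eigenvalue of the restricted covariance operator is of larger order than $n^{-1/2}$, which forces the dimension to be $o(\sqrt n)$.

We replace the eigenvalue by a quantity that does not depend on the parametrization. Let $V$ be the $d$-dimensional space of sufficient statistics, and let $K$ satisfy $\sup v^2\le K\,E[v(X)^2]$ on $V$. Let $b$ be the divergence from the true density $f_*$ to the submanifold. The main result, Theorem 1, says that if $K/n\to0$ and
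$$\limsup_{n\to\infty}\frac{K\log d}{n}<1,$$
then the pseudo-MLE $\widehat f$ exists with probability tending to one, and $\mathrm{KL}(f_*\|\widehat f)=O_p(b+d/n)$. If also $d\to\infty$, and either $K\log d/n\to0$ or $b=o(d/n)$, then
$$\mathrm{KL}(f_*\|\widehat f)=(1+o_p(1))\Big(b+\frac d{2n}\Big).$$
No smoothness, boundedness or uniform approximability of $\log f_*$ is required. The constant $1$ is optimal, and the extra condition for the exact formula cannot be dropped. The rate bound extends to unbounded kernels, where it implies Theorem 6 of [7] with weaker assumptions and a faster rate. We also treat subspaces spanned by sample points, a problem posed in [7].

The closest general result we know is that of Barron and Sheu [1]. They obtain the rate $b+d/n$ when $Kd/n\to0$, under further conditions on approximation. For trigonometric families this means $d=o(\sqrt n)$, whereas Theorem 1 allows $d$ of order $n/\log n$. Stone's analysis of log-splines [17] also stays below $\sqrt n$. Nearly linear dimension has been reached for histograms and piecewise polynomials [2, 13]. It has also been reached under dimension-free bounds on higher standardized moments [11, 12, 15], but these fail already for trigonometric polynomials. Entropy methods for sieves, as in [9], control the Hellinger distance, which in general gives no upper bound on $\mathrm{KL}(f_*\|\widehat f)$. Penalized likelihood [8] and score matching [16, 19] lead to different estimators.

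The condition $n\gtrsim K\log d$ is familiar from least squares [3]. The matrix Chernoff bound [21] shows that the empirical Gram matrix is invertible above the same threshold as ours. This does not by itself bound the divergence, because the fitted density may be extremely small on part of the space. Our proof replaces the sample by a density that has the same moments and is bounded away from zero.

## 1.2 A positive density with the moments of the sample

### 1.2.1 Leverage function

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\Omega$, and let $P_n$ be the empirical law. We write $Pv=\int v\,dP$. The symbols $\langle\,,\rangle$ and $\|\cdot\|$ refer to $L^2(P)$.

Let $V$ be a space of square integrable functions of dimension $d\ge2$. It is assumed that $V$ contains the constants and that $\|\cdot\|$ is a norm on $V$. Let $\Pi$ be the orthogonal projection onto $V$. With an orthonormal basis $(\phi_j)$ of $V$, put
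$$\kappa_x=\sum_j\phi_j(x)\phi_j,\qquad \kappa(x)=\kappa_x(x)=\|\kappa_x\|^2 .$$
We call $\kappa$ the *leverage function*. It satisfies $\kappa\ge1$ and $P\kappa=d$. For $v\in V$ we have $\langle v,\kappa_x\rangle=v(x)$, so both $|v(x)|$ and $|v(x)-Pv|$ are at most $\sqrt{\kappa(x)}\|v\|$.

All objects, including $\Omega$ and $P$, may depend on $n$. For a number $K\ge1$, write $N=n/K$ and $\vartheta_n=K\log d/n$. The following assumptions are used.

**(B-1)** $N\to\infty$ and $\limsup\vartheta_n<1$.

**(B-2)** $\kappa\le K$ on $\Omega$.

**(B-2′)** $N\,P(\kappa1_{\{\kappa>K\}})\to0$.

Clearly (B-2) implies (B-2′). Up to the end of Section 1.2.3 we assume (B-1) and (B-2). Inequalities are asserted for large $n$, and $C$ denotes a constant that may change from line to line.

The sampling error is represented by
$$g=\frac1n\sum_{t=1}^n\kappa_{X_t}-1,\qquad \langle g,v\rangle=(P_n-P)v\quad(v\in V).$$
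We have $Eg(x)^2\le\kappa(x)/n$ and $E\|g\|^2=(d-1)/n$.

Put $\varphi(y)=\min(y^2,y)/3$. A random variable $Y$ is said to have *scale $B$* if
$$\Pr(|Y|>By)\le2e^{-N\varphi(y)}\qquad(y\ge0).$$
Freedman's inequality [6] concerns a sum $Y$ of martingale differences bounded by $M$, whose conditional variances add up to at most $s^2$. It states that $\Pr(|Y|\ge y)\le2\exp\{-y^2/(2s^2+2My/3)\}$. Such a sum therefore has scale $B$ when $M=B/N$ and $s^2=B^2/N$. A centered normal variable of variance $1/N$ has scale $1$.

**Lemma 1** *If $Y$ has scale $B$, then for $x\in\Omega$ and $y\ge0$,*
$$E\Big(\sqrt{\kappa(x)/K}\,|Y|-By\Big)_+^2\le\frac{\kappa(x)}K\,E(|Y|-By)_+^2\le CB^2\,\frac{\kappa(x)}n\,e^{-N\varphi(y)}.\tag{1.1}$$
*The variable $g(x)$ has the form $\sqrt{\kappa(x)/K}\,Y$ with $Y$ of scale $1$, and*
$$E\big[|g(x)|^3e^{|g(x)|}\big]\le CN^{-1/2}\kappa(x)/n.\tag{1.2}$$

*Proof* The first inequality follows from $\kappa\le K$. Since $\varphi(y)/y$ is nondecreasing, $\varphi(y+t)\ge\varphi(y)+\varphi(t)$. Hence
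$$E(|Y|/B-y)_+^2\le4e^{-N\varphi(y)}\int_0^\infty te^{-N\varphi(t)}dt\le CN^{-1}e^{-N\varphi(y)}.$$
The variable $Y=\sqrt{K/\kappa(x)}\,g(x)$ is a sum of independent centered terms bounded by $1/N$, with total variance at most $1/N$. It thus has scale $1$. Integrating its tail bound gives $E[|Y|^3e^{|Y|}]\le CN^{-3/2}$, which implies (1.2). □

### 1.2.2 A one-pass quadrature

Fix $\varepsilon>0$ with $\limsup\vartheta_n<1-3\varepsilon$, and put
$$\omega(x)=\frac{\kappa(x)}K\,e^{-(1-2\varepsilon)N}.$$
Because $d\le e^{(1-3\varepsilon)N}$, we have
$$K\,P\omega\to0,\qquad P\omega=o(d/n),\qquad \sup\omega\to0.\tag{1.3}$$
Fix $\tau\ge12$ so large that
$$2e^{-\varepsilon\tau}\le\tau^{-2},\qquad(1-\varepsilon)(1-e^{-\sqrt\tau})-\frac{4\log\tau}{\sqrt\tau}\ge1-2\varepsilon.\tag{1.4}$$
With $\gamma=\tau/n$, define operators on $V$ by
$$A_tv=v-\gamma v(X_t)\kappa_{X_t}.$$
They are self-adjoint contractions, since $\gamma K=\tau/N\le1$. Put $r_0=1$ and $r_t=A_tr_{t-1}$. This is a small-step form of the randomized Kaczmarz iteration [18]. Summing the steps gives a quadrature formula,
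$$\langle1-r_n,v\rangle=\frac\tau n\sum_{t=1}^nr_{t-1}(X_t)v(X_t)\qquad(v\in V).\tag{1.5}$$
Positive quadrature on random nodes, with logarithmic oversampling, is studied in [10]. Here we do not need the residual $r_n$ to vanish. It is enough to keep it essentially below $1/2$, and this is possible down to the exact threshold.

**Lemma 2** *For $x\in\Omega$ and $0\le t\le n$,*
$$E\big(r_t(x)-(1-\gamma)^t\big)^2\le\tau^2\kappa(x)/n,\tag{1.6}$$
$$E\big(r_t(x)-1-3\tau\big)_+^2+E\big(r_n(x)-\tfrac12\big)_+^2\le C\omega(x),\tag{1.7}$$
*where $C$ depends only on $\tau$.*

*Proof* We have $r_t(x)=\langle A_1\cdots A_t\kappa_x,1\rangle$. Reversing the order of the sample shows that $r_t(x)$ has the law of $\sqrt{\kappa(x)/K}\,Pu_t$, where
$$u_0=\sqrt{K/\kappa(x)}\,\kappa_x,\qquad u_j=A_ju_{j-1}.$$
Note that $\|u_j\|\le\|u_0\|=\sqrt K$. Since $P\kappa_y=1$ for every $y$, we have $Pu_j=Pu_{j-1}-\gamma u_{j-1}(X_j)$. Therefore $r_t(x)-(1-\gamma)^t$ has the law of $\sqrt{\kappa(x)/K}\,Y_t$, with
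$$Y_t=-\gamma\sum_{j=1}^t(1-\gamma)^{t-j}\big(u_{j-1}(X_j)-Pu_{j-1}\big).$$
The summands are martingale differences bounded by $\tau/N$. Their conditional variances add up to at most $\tau^2/N$. This proves (1.6) and shows that $Y_t$ has scale $\tau$. The first term of (1.7) is then bounded by (1.1) with $y=3$.

For the second term, let $m=\lceil(1-\varepsilon)n\rceil$ and $\mathcal E=\{\|u_m\|\le\tau^{-2}\sqrt K\}$. For a unit vector $v\in V$,
$$\|A_jv\|^2=1-\gamma\big(2-\gamma\kappa(X_j)\big)v(X_j)^2\le e^{-\gamma v(X_j)^2}.$$
Take $p=N/\sqrt\tau$. The variable $v(X_j)^2/K$ lies in $[0,1]$ and has mean $1/K$. By convexity,
$$E\|A_jv\|^{2p}\le Ee^{-\sqrt\tau\,v(X_j)^2/K}\le1-(1-e^{-\sqrt\tau})/K.$$
Iterating this bound, and using Markov's inequality and (1.4), we obtain
$$\Pr(\mathcal E^c)\le\tau^{4p}\exp\{-m(1-e^{-\sqrt\tau})/K\}\le e^{-(1-2\varepsilon)N}.$$

Let $Y'$ be the sum defining $Y_n$ with the terms $j>m$ multiplied by $1_{\mathcal E}$. It is again a sum of martingale differences. For $j\le m$ we have $(1-\gamma)^{n-j}\le2e^{-\varepsilon\tau}\le\tau^{-2}$. For $j>m$ we have $1_{\mathcal E}\|u_{j-1}\|\le\tau^{-2}\sqrt K$. Every term thus gains a factor $\tau^{-2}$, and $Y'$ has scale $1/\tau$. As $3/\tau\le1/4$ and $Y'=Y_n$ on $\mathcal E$,
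$$\Pr(|Y_n|>1/4)\le2e^{-N}+e^{-(1-2\varepsilon)N}.$$
Finally, $(1-\gamma)^n\le1/4$, and
$$(|Y_n|-\tfrac14)_+\le3\tau1_{\{|Y_n|>1/4\}}+(|Y_n|-3\tau)_+ .$$
Together with (1.1), these bounds give the second part of (1.7). □

### 1.2.3 Smoothing of the sample

Formula (1.5) allows a fixed fraction of $P$ to be extracted from $P_n$ without changing the moments. The remaining atoms must be turned into a density. We do so by conditioning on a noisy observation of the large values of $g$. Decomposing a law through a Gaussian observation is an idea from stochastic localization [4, 5]. The combination of truncation and projection is in the spirit of [20].

**Proposition 1** *Assume (B-1) and (B-2). There are constants $c_0\in(0,1/2]$ and $C_0$ with the following property. For each fixed $c\in(0,c_0]$ there is a random function $h$, depending on the sample and on independent noise, such that*

*(a) $\langle h,v\rangle=(P_n-P)v$ for all $v\in V$;*

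*(b) $\Pr(h\ge-1+c\text{ on }\Omega)\to1$;*

*(c) $E\|h\|^2=O(d/n)$ and $\sup_xEh(x)^2\to0$;*

*(d) $E\|h-g\|^2\le(C_0c^2+o(1))\,d/n$.*

*Proof* Put $c_0=\{5\tau(1+3\tau)\}^{-1}$, $\alpha=5c$ and $\sigma=\alpha/32$. Let $\chi(y)=\max(-\sigma,\min(y,\sigma))$. Let $Z$ be a standard Gaussian vector in $V$, independent of $\mathbf X=(X_1,\dots,X_n)$. Define
$$G(\mathbf X)=\Pi\big(g-\chi(g)\big),\qquad S=G(\mathbf X)+\frac{\sigma Z}{\sqrt n},\qquad\xi=\chi(g)-\frac{\sigma Z}{\sqrt n}.$$
Then $g=\Pi\xi+S$.

Write $\mathbf X^{t,x}$ for the sample with $X_t$ replaced by $x$, and put
$$\Delta_t(x)=\frac{\sqrt n}\sigma\big(G(\mathbf X^{t,x})-G(\mathbf X)\big),\qquad\Lambda_t(x)=\exp\big\{\langle Z,\Delta_t(x)\rangle-\tfrac12\|\Delta_t(x)\|^2\big\}.$$
With $w_t=1-\alpha\tau r_{t-1}$, define
$$q=\alpha(1-r_n)+\frac1n\sum_{t=1}^nw_t\Lambda_t,\qquad h_0=\xi+E[\,q-1-\xi\mid S\,].$$
Conditional expectations are integrals against a regular conditional law of $\mathbf X$ given $S$. For fixed $n$ and $S$ the integrands are bounded, so they are defined for every $x$.

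*Step 1: moments.* The function $w_t$ depends only on $X_1,\dots,X_{t-1}$. For bounded measurable $\Phi$ and $v\in V$, the Gaussian shift formula gives
$$\begin{aligned}E\big[\Phi(S)\langle w_t\Lambda_t,v\rangle\big]&=\int E\Big[\Phi\Big(G(\mathbf X^{t,x})+\frac{\sigma Z}{\sqrt n}\Big)w_t(x)\Big]v(x)\,dP(x)\\&=E\big[\Phi(S)w_t(X_t)v(X_t)\big].\end{aligned}$$
By (1.5), it follows that $E[\langle q,v\rangle\mid S]=E[P_nv\mid S]$. That is,
$$\Pi E[q-1\mid S]=E[g\mid S].\tag{1.8}$$
Hence $\Pi h_0=\Pi\xi+E[g-\Pi\xi\mid S]=\Pi\xi+S=g$.

*Step 2: distance from $g$.* Let $g_t=n^{-1}\sum_{i\ne t}(\kappa_{X_i}-1)$. Whatever the $t$-th observation is, $|g-g_t|\le1/N\le\sigma/2$. The map $y\mapsto y-\chi(y)$ is $1$-Lipschitz and vanishes on $[-\sigma,\sigma]$. Therefore
$$\|\Delta_t(x)\|^2\le\frac1{n\sigma^2}\int\big(\kappa_x(y)-\kappa_{X_t}(y)\big)^21_{\{|g_t(y)|>\sigma/2\}}\,dP(y)\le\frac4{\sigma^2N}\le1.\tag{1.9}$$
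In particular, $E[\Lambda_t(x)^2\mid\mathbf X]\le e$ and $E[(\Lambda_t(x)-1)^2\mid\mathbf X]\le2\|\Delta_t(x)\|^2$.

Since $\alpha\tau\le1$, we have $w_t^2\le2+2(r_{t-1}-(1-\gamma)^{t-1})^2$. Chebyshev's inequality and (1.6) give
$$E\big[w_t(x)^21_{\{|g_t(y)|>\sigma/2\}}\big]\le\frac8{\sigma^2N}+\frac{2\tau^2}N .$$
The pair $(w_t,g_t)$ is independent of $X_t$, and $E\|\kappa_x-\kappa_{X_t}\|^2\le\kappa(x)+d$. Thus (1.9) yields, uniformly in $t$ and $x$,
$$E\big[w_t(x)^2(\Lambda_t(x)-1)^2\big]=o(1)\,\frac{\kappa(x)+d}n.$$
Now write
$$q-1=\alpha\Big(1-r_n-\gamma\sum_{t=1}^nr_{t-1}\Big)+\frac1n\sum_{t=1}^nw_t(\Lambda_t-1).$$
The first parenthesis vanishes when each $r_t$ is replaced by $(1-\gamma)^t$. By (1.6), its second moment at $x$ is at most $(1+\tau)^2\tau^2\kappa(x)/n$. Using also (1.1) for $g(x)$, we obtain
$$E(q(x)-1)^2\le(C\alpha^2+o(1))\frac{\kappa(x)+d}n,\qquad E(\xi(x)-g(x))^2\le(\sigma^2+o(1))\frac{\kappa(x)}n,\tag{1.10}$$
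with $C$ depending only on $\tau$. By (1.8),
$$h_0-g=(I-\Pi)E[q-1\mid S]+(\xi-g)-E[\xi-g\mid S].$$
Jensen's inequality shows that $h_0$ satisfies (d), and hence the first part of (c). The second part of (c) follows from the definition of $h_0$ and (1.10), since $\kappa(x)+d\le2K$.

*Step 3: positivity.* Because $\alpha\tau(1+3\tau)\le1$,
$$q\ge\frac\alpha2-\Big(r_n-\frac12\Big)_+-\frac1n\sum_{t=1}^n(r_{t-1}-1-3\tau)_+\Lambda_t,\qquad|\xi|\le4\sigma+\Big(\frac{|Z|}{\sqrt n}-3\Big)_+ .$$
Each of the three random terms on the right-hand sides has second moment at most $C\omega(x)$ at $x$. For the first two this follows from (1.7) and $E[\Lambda_t^2\mid\mathbf X]\le e$. For the third it follows from (1.1), as $Z(x)$ is normal with variance $\kappa(x)$.

We have $1+h_0=E[q\mid S]+\xi-E[\xi\mid S]$ and $\alpha/2-8\sigma=\alpha/4$. Hence the deficit $\zeta=(\alpha/4-1-h_0)_+$ satisfies $E\zeta(x)^2\le C\omega(x)$. Put
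$$h=h_0+\zeta-\Pi\zeta .$$
Then $\Pi h=g$, which is (a). By (1.3),
$$E\sup|\Pi\zeta|^2\le K\,E\|\zeta\|^2\to0.$$
Since $h\ge-1+5c/4-\sup|\Pi\zeta|$, (b) follows. The same estimate and the other two relations in (1.3) show that (c) and (d) pass from $h_0$ to $h$. □

### 1.2.4 Unbounded leverage

**Proposition 2** *Under (B-1) and (B-2′), there are $c\in(0,1/2]$ and a random function $h$ satisfying (a), (b) and (c), after a change in the law of the sample that tends to zero in total variation.*

*Proof* Let $\Omega'=\{\kappa\le K\}$, $\pi_0=P(\Omega\setminus\Omega')$ and $\pi_1=P(\kappa1_{\Omega\setminus\Omega'})$. Then $\pi_1\to0$ and $\pi_0\le\pi_1/K=o(1/n)$. We may therefore draw the sample from $P'=P(\cdot\mid\Omega')$.

For $v\in V$ we have $P(v^21_{\Omega\setminus\Omega'})\le\pi_1\|v\|^2$, so $P'v^2\ge(1-\pi_1)\|v\|^2$. On $\Omega'$, the leverage function for $P'$ is thus at most $K/(1-\pi_1)$. Proposition 1 applies to $P'$ and gives a function $h'$ with $c=c_0$.

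Moreover,
$$|P'v-Pv|=|\pi_0P'v-P(v1_{\Omega\setminus\Omega'})|\le C\pi_1K^{-1/2}(P'v^2)^{1/2}.$$
Hence there is $v_0\in V$ with $P'v-Pv=P'(v_0v)$ on $V$. It satisfies $P'v_0^2=o(1/n)$ and $\sup_{\Omega'}|v_0|\le C\pi_1\to0$. The function $h=(h'+v_0)1_{\Omega'}/(1-\pi_0)$ has the required properties with $c=c_0/2$. □

## 1.3 Pseudo maximum likelihood estimation up to the threshold

### 1.3.1 Likelihood in unnormalized form

Let $f_0$ and $f_*$ be positive probability densities with respect to $\mu$, with $\mathrm{KL}(f_*\|f_0)<\infty$, and let $P=f_*\mu$. For $u\in V$ put
$$\Psi_0(u)=\log\int e^uf_0\,d\mu,\qquad f_u=e^{u-\Psi_0(u)}f_0,\qquad L_n(u)=P_nu-\Psi_0(u).$$
The pseudo-MLE is $\widehat f=f_{\widehat u}$, where $\widehat u$ maximizes $L_n$ over $\{u\in V:\Psi_0(u)<\infty\}$. Let $b$ be the infimum of $\mathrm{KL}(f_*\|f_u)$ over the same set, and put $\rho=b+d/n$.

In [7], $V$ is a finite dimensional subspace of a RKHS, and the maximum is assumed to be attained on an open convex set of centered functions. By concavity, such a maximizer is also a maximizer in our sense. For bounded kernels the two definitions coincide.

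As in [14], it is convenient to remove the normalization. Let $\psi(y)=e^y-1-y$. On the affine space $\mathcal A=\log(f_0/f_*)+V\subset L^1(P)$, define $F(s)=P\psi(s)$. For $s=\log(f_0/f_*)+u$,
$$\min_{t\in\mathbb R}F(s+t)=\log Pe^s-Ps=\mathrm{KL}(f_*\|f_u).$$
The function $F$ is strictly convex on its domain, and lower semicontinuous by Fatou's lemma. It is coercive because $\psi(y)\ge|y|-1$. It therefore attains its minimum $b$ at a point $a\in\mathcal A$. Put
$$J(s)=F(s)-(P_n-P)(s-a).$$
Up to a term independent of $u$, $\min_tJ(s+t)$ equals $-L_n(u)$. Thus $\widehat f$ exists exactly when $J$ has a minimizer $\widehat s$. In that case it is unique, and $F(\widehat s)=\mathrm{KL}(f_*\|\widehat f)$.

The convex conjugate of $\psi$ is $(1+t)\log(1+t)-t$, which is at most $t^2$ for $t\ge-1$. Applying this at $t/(1-c)$, with $0<c\le1/2$, gives
$$ty\le(1-c)\psi(y)+2t^2\qquad(t\ge-1+c,\ y\in\mathbb R).\tag{1.11}$$

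### 1.3.2 Rate and exact asymptotics of the divergence

**Theorem 1** *(i) Under (B-1) and (B-2′), the pseudo-MLE exists with probability tending to one, and*
$$\mathrm{KL}(f_*\|\widehat f)=O_p(b+d/n).$$
*(ii) Assume (B-1), (B-2), $d\to\infty$ and $\min\{\vartheta_n,\,nb/d\}\to0$. Then*
$$\frac{\mathrm{KL}(f_*\|\widehat f)}{b+d/(2n)}\to1\quad\text{in probability}.\tag{1.12}$$

*Proof* (i). Take $h$ from Proposition 2. We have $a^2\le C\psi(a)$ where $|a|\le1$, and $|a|\le C\psi(a)$ elsewhere. Since $a$ is not random, property (c) gives
$$E\,P|ha|\le C\sqrt b\,E\|h\|+Cb\sup_xE|h(x)|=O\big(\sqrt{bd/n}\big)+o(b).\tag{1.13}$$
By (a), $J(s)=F(s)-P(hs)+P(ha)$. On the event in (b), (1.11) gives
$$J(s)\ge cF(s)-2\|h\|^2-P|ha|\qquad(s\in\mathcal A).$$
So $J$ is coercive and has a minimizer. From $J(\widehat s)\le J(a)=b$ we obtain $F(\widehat s)=O_p(\rho)$.

(ii). We first evaluate $J$ at $a+g$. The functions in $V$ are now bounded, so the minimality of $a$ gives $P[(e^a-1)v]=0$ on $V$. Consequently,
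$$F(a+v)=b+P[e^a\psi(v)]\qquad(v\in V).\tag{1.14}$$
For each $\eta>0$ there is $C_\eta$ with $|e^a-1|\le\eta+C_\eta\psi(a)$. Hence
$$P(|e^a-1|\kappa)/n\le\eta d/n+C_\eta b/N,$$
and the left-hand side is $o(\rho)$. Together with (1.2), this gives
$$E\Big|P[e^a\psi(g)]-\tfrac12\|g\|^2\Big|\le CN^{-1/2}\frac{P(e^a\kappa)}n+\frac{P(|e^a-1|\kappa)}n=o(\rho).$$
Therefore
$$J(\widehat s)\le J(a+g)=b-\tfrac12\|g\|^2+o_p(\rho).\tag{1.15}$$

By splitting the sequence, it suffices to treat two cases.

*Case I: $\vartheta_n\to0$.* Put $a'=a$, $c=1/2$ and $\eta=\vartheta_n^{1/8}$. Let $\chi$ now denote truncation to $[-\eta^2/2,\eta^2/2]$, and take
$$h=\chi(g)+\Pi(g-\chi(g)).$$
Then $\Pi h=g$. We have $N\eta^4=\vartheta_n^{-1/2}\log d\to\infty$, and (1.1) gives
$$E\|g-\chi(g)\|^2\le C(d/n)e^{-N\eta^4/12}.$$
It follows that $E\|h-g\|^2=o(d/n)$. Since $\sup|\Pi v|\le\sqrt K\|v\|$, it also follows that
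$$\Pr(\sup|h|>\eta^2)\le\frac{Cd\,e^{-N\eta^4/12}}{N\eta^4}\to0.$$
We work on the event $\sup|h|\le\eta^2$.

*Case II: $b=o(d/n)$.* Put $a'=0$ and $\eta=N^{-1/8}$. Fix $c\in(0,c_0]$, take $h$ from Proposition 1, and work on the event in (b). Here (1.13) gives $P|ha|=o_p(\rho)$.

In both cases $\eta\to0$ and $N\eta^4\to\infty$. Put $y=\widehat s-a'$ and $W=e^{a'}\psi(y)$. From (1.14) and (1.15),
$$PW=F(\widehat s)-b+o(\rho),\qquad P(W-hy)\le-\tfrac12\|g\|^2+o_p(\rho).\tag{1.16}$$
Let $T=\psi(a')+\psi(\widehat s)$, so that $PT=O_p(\rho)$ by (i). Let $\Omega_1=\{|a'|\le\eta,\ |\widehat s|\le\eta\}$, let $\Omega_2$ be its complement, and put $y_1=y1_{\Omega_1}$.

On $\Omega_1$, Taylor's formula gives $|W-y^2/2|\le C\eta T$. Hence
$$P(W1_{\Omega_1})=\tfrac12\|y_1\|^2+o_p(\rho).\tag{1.17}$$
On $\Omega_2$ we have $|y|\le CT/\eta$, so $hy\le C\eta T$ wherever $|h|\le\eta^2$. Larger values of $|h|$ occur only in Case II, where $W=\psi(y)$ and (1.11) applies. Thus
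$$hy\le(1-c)W+C\eta T+2h^21_{\{|h|>\eta^2\}}\qquad\text{on }\Omega_2.\tag{1.18}$$
Since $|h|\le2\max(|g|,|h-g|)$, we have
$$h^21_{\{|h|>\eta^2\}}\le4(h-g)^2+16(|g|-\eta^2/4)_+^2 .$$
By (1.1), the last term has integral $o_p(\rho)$.

Insert (1.17) and (1.18) into (1.16), and complete the square using $\|h\|^2=\|g\|^2+\|h-g\|^2$. The result is
$$\tfrac12\|y_1-h\|^2+c\,P(W1_{\Omega_2})\le9\|h-g\|^2+o_p(\rho).$$
In particular, $\|y_1-g\|\le6\|h-g\|+o_p(\sqrt\rho)$. With (1.16) and (1.17), this shows that
$$\Big|F(\widehat s)-b-\tfrac12\|g\|^2\Big|\le C\|g\|\,\|h-g\|+\frac Cc\|h-g\|^2+o_p(\rho),\tag{1.19}$$
where $C$ is an absolute constant.

In Case I the right-hand side is $o_p(\rho)$. In Case II, by (d), its first two terms have expectation at most $(C'c+o(1))d/n$, with $C'$ independent of $c$. The left-hand side does not depend on $c$, and $c$ may be arbitrarily small. So the left-hand side is $o_p(\rho)$ in both cases.

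Finally, $n\|g\|^2=n^{-1}\sum_{i,j}(\kappa_{X_i}(X_j)-1)$. The diagonal part has mean $d-1$ and variance at most $Kd/n$. The off-diagonal part has mean zero and variance at most $2d$. Thus $n\|g\|^2/d\to1$ in probability, and (1.12) follows. □

### 1.3.3 Sharpness of the conditions

The examples below have finite $\Omega$, with $\mu=P$ and $f_*=1$. They are submanifolds of the exponential manifold of the kernel $k(x,y)=1_{\{x=y\}}$. The first is the classical coupon collector example.

**Theorem 2** *(i) Let $d\to\infty$, $K\ge d$ and $\liminf\vartheta_n>1$. There are models satisfying (B-2) with $b=0$, in which the probability that the pseudo-MLE exists tends to zero.*

*(ii) For every $\theta\in(0,1)$ there are $c_\theta>0$ and models satisfying (B-1) and (B-2), with $d\to\infty$, $\vartheta_n\to\theta$ and $b\to0$, such that*
$$\Pr\Big(\mathrm{KL}(f_*\|\widehat f)\ge(1+c_\theta)\big(b+\tfrac d{2n}\big)\Big)\to1 .$$

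*Proof* We use the fact that, for distinct cells of a multinomial sample, the events that the counts fall below a given level are negatively correlated. If the expected number of such events diverges, then by Chebyshev's inequality one of them occurs with probability tending to one.

(i). Give mass $1/K$ to each of $d-1$ points, and the remaining mass to one further point. Let $V$ consist of all functions, and let $f_0=1$. The expected number of unobserved points among the first $d-1$ is $(d-1)(1-1/K)^n\to\infty$. If $j$ is unobserved, then $L_n(u-t1_{\{j\}})$ is strictly increasing in $t$ for every $u$. So there is no maximizer.

(ii). Choose $m$ with $m(\log m)^{3/2}\sim\theta n$, and put $p=(\log m)^{-1/2}$ and $K=m/p$. On $\Omega=\{0,1,\dots,m,*\}$, let
$$P(0)=p,\qquad P(j)=1/K\quad(1\le j\le m),\qquad P(*)=1-2p.$$
Take $V=\{v:v(0)=m^{-1}\sum_{j=1}^mv(j)\}$. Then $d=m+1$, $\vartheta_n\to\theta$ and $d/n=o(p)$. Every point has mass at least $1/K$, so $\kappa\le K$.

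Let $p_n=dP_n/dP$. The count at $j\in\{1,\dots,m\}$ is binomial with mean $N\sim\theta^{-1}\log m$. For fixed $\delta\in(0,1/2)$, Stirling's formula gives
$$\Pr(p_n(j)\le1-2\delta)\ge e^{-(I(\delta)+o(1))N},\qquad I(\delta)=2\delta+(1-2\delta)\log(1-2\delta).$$
Fix $\delta$ with $I(\delta)<\theta$. Then $\min_{1\le j\le m}p_n(j)\le1-2\delta$ with probability tending to one.

Set $f_0(0)=2-\delta$, $f_0(j)=\delta$ and $f_0(*)=1$. The measures $f_0P$ and $P$ agree on $V$, so
$$b=\mathrm{KL}(f_*\|f_0)=-p\log\{\delta(2-\delta)\}.$$
The estimator exists with probability tending to one by Theorem 1. Its likelihood equations say that, for some $t$,
$$\widehat f(0)=p_n(0)+t,\qquad\widehat f(j)=p_n(j)-t,\qquad\widehat f(*)=p_n(*).$$
Positivity forces $t<1-2\delta$. Since $\log(\widehat f/f_0)\in V$,
$$\mathrm{KL}(f_*\|\widehat f)-b=2p\log\frac{2-\delta}{\widehat f(0)}-(1-2p)\log p_n(*)\ge2p\Big(\log\frac{2-\delta}{2-2\delta}-o_p(1)\Big).$$
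Here we used $p_n(0)\to1$ in probability and $\log p_n(*)=O_p(n^{-1/2})$. As $b+d/(2n)$ is of order $p$, the assertion follows. □

### 1.3.4 Reproducing kernel exponential manifolds

We return to the setting of [7]. The kernel $k$ is continuous, $\mu$ has full support, and $\mathscr H_k$ contains the constants. The true density $f_*=f_{u_*}$ is fixed, with $u_*\in\mathscr H_k$ and $Ee^{\delta\sqrt{k(X,X)}}<\infty$ for some $\delta>0$. For a finite dimensional subspace $V\subset\mathscr H_k$ containing the constants, put
$$\delta_n=\min_{u\in V}\|u-u_*\|_{\mathscr H_k},\qquad\lambda_n=\min\{Pv^2:v\in V,\ Pv=0,\ \|v\|_{\mathscr H_k}=1\}.$$

**Corollary 1** *If $\delta_n\to0$ and $n\lambda_n/(\log n)^3\to\infty$, then the pseudo-MLE exists with probability tending to one, and*
$$\mathrm{KL}(f_*\|\widehat f)=O_p(\delta_n^2+d/n),\qquad d=O(1/\lambda_n).$$

*Proof* The reproducing property gives $\kappa(x)\le1+k(x,x)/\lambda_n$. Since $\lambda_n\le Ek(X,X)$, integration gives $d=O(1/\lambda_n)=o(n)$. Thus (B-1) holds with $K=n/(2\log n)$.

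On $\{\kappa>K\}$ we have $\sqrt{k(x,x)}>\sqrt{\lambda_n(K-1)}$, which is of larger order than $\log n$. The probability of this set therefore decays faster than any power of $n$. As $\|\kappa\|=O(n)$, the Cauchy-Schwarz inequality gives (B-2′).

Take $u\in V$ such that $w=u-u_*$ has norm $\delta_n$ in $\mathscr H_k$. Then
$$b\le\log Pe^w-Pw\le P\psi(w)\le\tfrac12\delta_n^2\,E\big[k(X,X)e^{\delta_n\sqrt{k(X,X)}}\big]=O(\delta_n^2).$$
Theorem 1 (i) completes the proof. □

The hypotheses of Theorem 6 in [7] imply $\delta_n\to0$ and $\sqrt n\lambda_n\to\infty$. Its rates $\gamma_n$ and $\varepsilon_n$ satisfy $\delta_n=o(\gamma_n)$ and $1/(\sqrt n\lambda_n)=o(\varepsilon_n)$. Corollary 1 thus improves the conclusion $o_p(\max\{\gamma_n,\varepsilon_n\})$ to $o_p(\gamma_n^2+\varepsilon_n/\sqrt n)$.

Two problems raised in [7] are the use of subspaces spanned by sample points and the choice of an admissible dimension. For bounded kernels, both can be solved by reserving a vanishing fraction of the sample. Put $m=\lfloor n/(\log n)^2\rfloor$ and
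$$V_\ell=\mathrm{span}\{1,k(\cdot,X_1),\dots,k(\cdot,X_\ell)\}.$$
Let $K^0_\ell$ be the supremum of the leverage function of $V_\ell$ under the known law $f_0\mu$. Let $\ell_n$ be the largest $\ell\le m$ with $K_\ell^0\le m$. We compute $\widehat f$ on $V_{\ell_n}$ from $X_{m+1},\dots,X_n$.

**Corollary 2** *Suppose that $\Omega$ is second countable, $k$ is bounded and $\mathscr H_k$ is infinite dimensional. For every $u_*\in\mathscr H_k$, this estimator satisfies $\mathrm{KL}(f_*\|\widehat f)\to0$ in probability. It also satisfies (1.12), with $b$ and $d$ those of $V_{\ell_n}$.*

*Proof* Without changing any distribution, we may take the centers from an infinite i.i.d. sequence independent of the fitting sample. Almost surely this sequence is dense in $\Omega$, and we condition on it.

A function in $\mathscr H_k$ orthogonal to every $V_\ell$ is continuous and vanishes on a dense set, so it is zero. Hence $\bigcup_\ell V_\ell$ is dense in $\mathscr H_k$. Each $K_\ell^0$ is finite, so $\ell_n\to\infty$. It follows that $d\to\infty$ and $\delta_n\to0$, and therefore $b\to0$.

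Since $u_*$ is bounded, $f_*/f_0$ is bounded below. Thus (B-2) holds with $K=Cm$. Also $d\le m+1$, which gives $\vartheta_n=O(1/\log n)$ and $d/n\to0$. Apply Theorem 1 (ii) with sample size $n-m\sim n$, and remove the conditioning by dominated convergence. □

Theorem 1 does not require $\log f_*$ to lie in the RKHS. As an example, let $\mu$ be uniform on the $D$-dimensional torus, let $f_0=1$, and let $\log f_*$ be Hölder continuous of order $\beta>0$. Let $V$ consist of the trigonometric polynomials of degree at most $\ell$ in each variable, with $\ell\to\infty$. This space is spanned by eigenfunctions of any translation invariant kernel.

Here $d=(2\ell+1)^D$, we may take $K=d/\min f_*$, and Jackson's theorem gives $b=O(\ell^{-2\beta})$. Along any subsequence on which $\vartheta_n$ is bounded away from zero, $n/d=O(\log d)$, and so $nb/d\to0$. The exact formula (1.12) therefore holds whenever
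$$\limsup\frac{d\log d}n<\min f_* .$$
In particular, $\ell\asymp n^{1/(2\beta+D)}$ gives the classical rate $n^{-2\beta/(2\beta+D)}$ for every $\beta>0$. The condition $Kd/n\to0$ permits this choice only when $\beta>D/2$.

## 1.4 Concluding Remarks

The pseudo-MLE, with no penalty or norm constraint, attains the rate $b+d/n$ whenever $K/n\to0$ and $K\log d/n$ stays below a constant smaller than one. No larger constant is valid over all models. The exact value $b+d/(2n)$ holds throughout this range when the approximation error is negligible. Without that condition, it is guaranteed when $K\log d=o(n)$, and it can fail at every positive limit of $K\log d/n$.

Several questions are left open. Sharpness is proved over the class of models with given $K$ and $d$, and a particular family may tolerate a larger dimension. The boundary case $K\log d/n\to1$ is not treated. For unbounded leverage we have proved the rate but not the exact constant. Finally, the rule in Corollary 2 selects an admissible dimension, but it does not balance $b$ against $d/(2n)$. Formula (1.12) suggests Akaike's criterion for that purpose, and justifying it would require a version of Theorem 1 that is uniform over nested subspaces.
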